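# Nearly Optimal Sparsity Patterns for the Incomplete Cholesky Decomposition of a Symmetric M-Matrix

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let a symmetric M-matrix of order $n$ be given, with a fixed ordering of the unknowns. A deterministic algorithm is described that selects the places to be kept in its unmodified incomplete Cholesky decomposition. For the selected pattern, the usual condition-number estimate of the total work of ICCG is within an absolute constant factor of its minimum over all patterns. In exact arithmetic the selection costs $O(\log^3(n\gamma))$ times that minimum, where $\gamma$ is a known bound for the norm of the inverse of the diagonally scaled matrix. A randomized variant competes with patterns that leave a prescribed number of small eigenvalues. It loses constant factors in cost, in that number and in the bound for the remaining eigenvalues. Levels of fill and a single drop tolerance have no such guarantees, however they are tuned.

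## 1. Introduction

The ICCG method of Meijerink and van der Vorst [13] solves a sparse system

$$Ax=b, \tag{1.1}$$

where $A$ is a symmetric M-matrix of order $n\ge2$, by conjugate gradients preconditioned with an incomplete Cholesky decomposition. They proved that the set $S$ of places below the diagonal where the factor may be nonzero can be prescribed at will. Every such *pattern* gives a decomposition $K_S=LL^T$ and a regular splitting $A=K_S-R_S$. This leaves the question of which pattern to use.

Let $N$ be the number of nonzeros of $A$, let $c_j$ be the number of places of $S$ in column $j$, and let $\kappa(S)$ be the spectral condition number of $K_S^{-1}A$. The decomposition takes $O(N+\sum c_j^2)$ operations, and one iteration takes $O(N+|S|)$. Up to constant factors, the standard estimate of the total work is therefore

$$T(S)=\sum_j c_j^2+\ell\sqrt{\kappa(S)}\,(N+|S|), \tag{1.2}$$

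where $\ell\ge1$ is the number of digits wanted times the number of right-hand sides. There are $2^{n(n-1)/2}$ patterns, and their places cannot be judged separately, since keeping an entry changes later entries and creates new fill.

In this paper it is shown that $T$ can be minimized within a constant factor for every symmetric M-matrix, at a cost that exceeds the minimum only by logarithmic factors. No mesh, diagonal dominance or decay of entries is assumed.

In practice, patterns are chosen by experience with model problems [14], by levels of fill or drop tolerances [15, Chapter 10], or by estimates of the inverse factors [5]. We know of no proof that any of these rules comes within a bounded factor of the best pattern. Work on optimal preconditioners has mainly concerned the values on a pattern fixed in advance [9], [10]; an eigenvector heuristic for the pattern of an approximate inverse is proposed in [8]. Sparse factors of proven quality are known for elliptic problems [17] and, by random sampling of the fill, for diagonally dominant matrices [11]. These constructions choose their own ordering and give absolute bounds, without comparison to the best pattern for the given matrix.

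The closest approximation result known to us concerns deleting few edges of a graph so as to reduce its spectral radius [19]. Saha et al. [16] nearly attain a prescribed radius in polynomial time, with a logarithmic loss in the number of edges. That problem has no fill.

In Section 2 we compare incomplete decompositions. In Section 3 a dropping rule is introduced whose cost can be charged to an unknown competing pattern.

In Section 4 this rule is combined with a power iteration, which gives the main result, Theorem 4.3.

It was remarked in [13] that the condition number may be a pessimistic guide when the eigenvalues cluster. Section 5 therefore admits competitors with outlying small eigenvalues.

In Section 6 it is shown that the two customary rules can miss the minimum of $T$ by a factor of order $n^2$.

Throughout, the ordering is fixed, neglected entries are not added to the diagonal, and arithmetic is exact.

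## 2. Comparison of Incomplete Decompositions

*Notation.* A symmetric M-matrix is a positive definite matrix with nonpositive off-diagonal entries. We write $X\le Y$ for entrywise inequality, and $X\preceq Y$ if $Y-X$ is positive semidefinite. The vector of ones is $\mathbf 1$, and $\|x\|_A^2=x^TAx$. A positive diagonal scaling does not change the spectrum of $K_S^{-1}A$, so we assume $a_{ii}=1$. A number $\gamma\ge\|A^{-1}\|_2$ is supposed known; necessarily $\gamma\ge1$.

We need decompositions in which an entry may be neglected *in part*. For $j=1,\dots,n$ and $i>j$, compute

$$d_j=1-\sum_{k<j}\frac{e_{jk}^2}{d_k},\qquad s_{ij}=-a_{ij}+\sum_{k<j}\frac{e_{ik}e_{jk}}{d_k},\qquad e_{ij}=s_{ij}-r_{ij}, \tag{2.1}$$

where $r_{ij}$ is chosen freely in $[0,s_{ij}]$. Let $D=\operatorname{diag}(d_j)$, let $E=(e_{ij})$ be strictly lower triangular, and let $R=(r_{ij})$ be symmetric with zero diagonal. Then (2.1) says that

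$$K=A+R=LL^T,\qquad L=(D-E)D^{-1/2}.$$

Such a $K$ will be called *admissible*. The decomposition $K_S$ of [13] arises from $r_{ij}=0$ on $S$ and $r_{ij}=s_{ij}$ elsewhere. In particular $K_\emptyset=I$. We call $K'$ *finer* than $K$ if $K'^{-1}\ge K^{-1}$.

The first theorem uses the monotonicity argument of [13, Theorem 3.1].

**Theorem 2.1.** (a) *In* (2.1) *all $d_j$ are positive, and $K^{-1}\ge0$.*

(b) *If $K$ and $K'$ are admissible and $r'_{ij}=0$ wherever $e_{ij}\ne0$, then $K'$ is finer than $K$.*

(c) *If $A+R$ is admissible and $R'$ is symmetric with $0\le R'\le R$, then $A+R'$ is admissible.*

*Proof.* Increasing the nonnegative entries $e$ of the columns before $j$, or decreasing their positive pivots, can only increase $s_{ij}$ and decrease $d_j$.

The complete decomposition has pivots $d_j^0>0$ and entries $e^0_{ij}\ge0$. Induction on the columns gives $0\le e_{ij}\le e_{ij}^0$ and $d_j\ge d_j^0$. Moreover,

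$$K^{-1}=Z^TD^{-1}Z,\qquad Z=\sum_{k=0}^{n-1}(ED^{-1})^k. \tag{2.2}$$

This proves (a).

For (b) and (c) we show by induction that $E'\ge E$ and $D'\le D$. If this holds before column $j$, then $d'_j\le d_j$ and $s'_{ij}\ge s_{ij}$. In (b), either $e_{ij}=0\le e'_{ij}$, or $e'_{ij}=s'_{ij}\ge e_{ij}$. The assertion then follows from (2.2). In (c), run (2.1) with the prescribed $r'_{ij}$. Then $s'_{ij}-r'_{ij}\ge e_{ij}\ge0$, so every choice is permitted. □

Let $\mu_1(K)\ge\dots\ge\mu_n(K)$ be the eigenvalues of $A^{-1}K$. They are the reciprocals of the eigenvalues of the preconditioned matrix. We put $\mu(S)=\mu_1(K_S)$.

The next theorem turns entrywise comparisons into spectral ones. The inequality in (a) is a case of Woźnicki's theorem on regular splittings (see [7]).

**Theorem 2.2.** *Let $K=A+R$ and $K^*$ be admissible, with $K$ finer than $K^*$.*

(a) *We have $1\le\mu_1(K)\le\mu_1(K^*)$. If $\mu_1(K)>1$, there is a nonzero $z\ge0$ with $Az\ge0$ and $Kz=\mu_1(K)Az$.*

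(b) *There is a diagonal matrix $V\ge0$, independent of $K^*$, with $-V\preceq R\preceq V$ and $V\preceq K^*$.*

(c) *We have $A\preceq2K$ and $K\preceq3K^*$.*

*Proof.* (a) Put $\mu=\mu_1(K)$. Since $A^{-1}R\ge0$, the Perron–Frobenius theorem shows that $\mu-1$ is its spectral radius and has an eigenvector $z\ge0$. So $\mu\ge1$, and likewise $\mu_1(K^*)\ge1$. If $\mu>1$, then $y=Az=Rz/(\mu-1)\ge0$, and

$$\frac{y^TA^{-1}y}{\mu_1(K^*)}\le y^T(K^*)^{-1}y\le y^TK^{-1}y=\frac{y^TA^{-1}y}{\mu}.$$

(b) Let $h=A^{-1}\mathbf 1>0$ and $V=\operatorname{diag}((Rh)_i/h_i)$. From $2|x_ix_j|\le x_i^2h_j/h_i+x_j^2h_i/h_j$ we get $|x^TRx|\le x^TVx$. Also,

$$(K^*)^{-1}Vh=(K^*)^{-1}Rh\le K^{-1}Rh=h-K^{-1}\mathbf 1\le h.$$

So the nonnegative matrix $(K^*)^{-1}V$ has spectral radius at most 1, which means $V\preceq K^*$.

(c) Every admissible matrix is finer than itself. Hence $A=K-R\preceq K+V\preceq2K$, and likewise $A\preceq2K^*$. Finally, $K\preceq A+V\preceq3K^*$. □

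Every admissible $K$ is finer than $I$, so $\mu_1(K)\le\gamma$. By (c), and because $k_{11}=a_{11}$, we have $\frac12\le\mu_n(K)\le1$. Consequently

$$\mu(S)\le\kappa(S)\le2\mu(S). \tag{2.3}$$

## 3. A Dropping Rule with Memory

We measure the cost of a pattern by

$$W(S)=\omega_0+\omega_1|S|+\omega_2\sum_jc_j^2,\qquad \omega_0,\omega_1>0,\quad 0\le\omega_2\le\omega_1. \tag{3.1}$$

One more place in column $j$ raises $W$ by the *price* $\omega_1+\omega_2(2c_j+1)$.

Each place will collect a *credit* $g_{ij}$ for the errors made by neglecting it, and will enter $S$ when its credit reaches the price. This accounting is modelled on the primal-dual method of Bar-Yehuda and Even [3]. Initially $S$ is empty and all credits are zero. Places never leave $S$, and credits are never reset. We write

$$\Lambda=\omega_0+\sum_{i>j}g_{ij}.$$

Fix $0<\delta\le1$ and an integer $m\ge1$. Let a vector $u>0$ and a number $\beta>0$ be given.

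**A pass.** Set the budget $B=\delta\Lambda/m$, and put $\alpha=2B/\beta$. Run (2.1), taking $r_{ij}=0$ if $(i,j)\in S$ or $s_{ij}=0$. At every other place do the following.

1. Let $y$ be the least of three numbers: $\alpha u_iu_js_{ij}$, the current price minus $g_{ij}$, and the unspent budget.
2. Transfer $y$ from the budget to $g_{ij}$, and set $r_{ij}=y/(\alpha u_iu_j)$.
3. If $g_{ij}$ now equals the price, add $(i,j)$ to $S$.
4. If the budget is now exhausted, stop the pass.

**A test** with data $(u,\beta)$ repeats passes until one is completed without being stopped. Since credits are bounded and a stopped pass spends at least $\delta\omega_0/m$, every test ends.

A completed pass yields an admissible $K=A+R$, and $E$ vanishes outside the current $S$. It has spent $\frac12\alpha u^TRu<B$, so

$$u^TRu\le\beta. \tag{3.2}$$

For a stopped pass we define $R$ by setting all remaining $r_{ij}$ to zero. Then $A+R$ is again admissible, although it is not computed.

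*Note.* An entry that joins $S$ is still reduced by $r_{ij}$ during that pass. This makes the payments of a pass, after scaling, the residual of an admissible decomposition, so that Section 2 applies to them.

Let $K_0=I$, and let $K_k$ be the result of the $k$th test. For a competing pattern $S^*$ and any pass, let $R^\circ$ arise from the $R$ of that pass by setting to zero the entries in $S^*$ and their transposes. The residual of a pass vanishes on all places that belonged to $S$ when the pass began. Theorem 2.1 therefore gives two facts.

**(F1)** $K_k$ is finer than $K_0,\dots,K_{k-1}$. For the final pattern $S$, the matrix $K_S$ is finer than every $K_k$.

**(F2)** For every pass of the $k$th test, $A+R^\circ$ is admissible, and it is finer than $K_{S^*}$ and than $K_0,\dots,K_{k-1}$.

The following theorem bounds the work of the passes and the cost of the resulting pattern.

**Theorem 3.1.** *Suppose that at most $m$ tests are made. After each pass the following hold.*

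(a) *$W(S)\le\Lambda$. There have been at most $m+(2m/\delta)\log(\Lambda/\omega_0)$ passes, each taking $O(N+\sum c_j^2)$ operations. If $\omega_0\ge N$ and $\omega_2=1$, they have taken $O(m\Lambda/\delta)$ operations in all.*

(b) *If $S^*$ and $0\le\vartheta<1$ are such that $(1+\delta)u^TR^\circ u\le\vartheta\beta$ in every pass, then*

$$\Lambda\le\frac{W(S^*)}{1-\vartheta}\quad\text{if }\omega_2=0,\qquad\qquad \Lambda\le\frac{4W(S^*)}{(1-\vartheta)^2}\quad\text{in general}. \tag{3.3}$$

*Proof.* (a) The credits of the places in $S$ are the successive increments of $W$. Hence $W(S)\le\Lambda$.

A place can have a nonzero $s_{ij}$ or a positive credit only if $a_{ij}\ne0$, or $(i,k),(j,k)\in S$ for some $k$. Thus (2.1) and the bookkeeping take $O(N+\sum c_j^2)$ operations with the usual sparse row and column lists.

At most $m$ passes are completed. Each stopped pass multiplies $\Lambda$ by $1+\delta/m$, which bounds their number. It also shows that the values of $\Lambda$ at the ends of all passes sum to at most $(m+1+m/\delta)\Lambda$. If $\omega_0\ge N$ and $\omega_2=1$, each pass costs at most a constant times its final value of $\Lambda$. This proves (a).

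(b) One pass pays the amount

$$\tfrac12\alpha u^TR^\circ u=Bu^TR^\circ u/\beta\le\vartheta B/(1+\delta)$$

to places outside $S^*$. Stopped passes spend their budgets fully, so these budgets sum to at most $\Lambda$. The budgets of the completed passes sum to at most $\delta\Lambda$. The total credit outside $S^*$ is therefore at most $\vartheta\Lambda$.

No credit exceeds the current price in its column. With $c_j^*$ the column counts of $S^*$, it follows that

$$(1-\vartheta)\Lambda\le\omega_0+\sum_jc_j^*\,(\omega_1+\omega_2+2\omega_2c_j).$$

For $\omega_2=0$ the right side is $W(S^*)$. In general put $\eta=(1-\vartheta)/2\le\frac12$. Use $\omega_1+\omega_2\le\omega_1/\eta$, the inequality $2c_jc_j^*\le\eta c_j^2+(c_j^*)^2/\eta$, and $\omega_2\sum c_j^2\le\Lambda$. This gives $2\eta\Lambda\le W(S^*)/\eta+\eta\Lambda$, as required. □

## 4. Selection of a Nearly Optimal Pattern

A test makes the decomposition good for one vector. We now show that logarithmically many vectors suffice to make it good for all. They are produced by an iteration that amplifies the slowly converging components, an idea familiar from adaptive multigrid [6].

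**Algorithm I.** Let $t>1$, $0<\delta\le1$ and a cost (3.1) be given. Put

$$m=\lceil(5+2\log(n\gamma))/\delta\rceil,\qquad \varepsilon=\frac1{2m\sqrt{n\gamma}},\qquad u_0=\mathbf 1.$$

For $k=1,\dots,m$, with $u=u_{k-1}$:

1. Make a test with data $(u,(t-1)\|u\|_A^2)$, obtaining $K_k$.
2. Apply conjugate gradients, preconditioned with $K_k$, to
$$(K_k+tA)v=2K_ku, \tag{4.1}$$
obtaining $\tilde v$ with $\|\tilde v-v\|_A\le\varepsilon\|u\|_A$.
3. Set $u_k=\tilde v+\varepsilon\sqrt\gamma\,\|u\|_A\mathbf 1$.

The output is the final pattern $S$. The preconditioner to be used is the ordinary decomposition $K_S$.

**Theorem 4.1.** *The output of Algorithm I satisfies $\mu(S)\le(1+\delta)t$. For every pattern $S^*$ with*

$$\vartheta=(1+\delta)\mu(S^*)/t<1,$$

*the bounds* (3.3) *hold throughout the run, and hence also bound $W(S)$. Each solution of* (4.1) *needs $O(\sqrt t\log(n\gamma/\delta))$ iterations.*

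*Proof.* By (F2) and Theorem 2.2(a), $R^\circ\preceq(\mu(S^*)-1)A$ in every pass. Hence

$$\frac{u^TR^\circ u}{\beta}\le\frac{\mu(S^*)-1}{t-1}\le\frac{\mu(S^*)}t,$$

and Theorem 3.1(b) applies.

Next we bound $u_m$ from above. By (3.2), $u^TK_ku\le t\|u\|_A^2$. In an $A$-orthonormal eigenbasis of $A^{-1}K_k$, equation (4.1) multiplies the $i$th component of $u$ by $2\mu_i/(\mu_i+t)$. The square of this factor is at most $\mu_i/t$, so

$$\|v\|_A^2\le u^TK_ku/t\le\|u\|_A^2.$$

We have $\|x\|_\infty\le\sqrt\gamma\|x\|_A$ for all $x$, and $\|\mathbf 1\|_A\le\sqrt n$. Step 3 therefore gives $u_k\ge v$ and $\|u_k-v\|_A\le\|u\|_A/m$. Consequently

$$\|u_m\|_\infty\le\sqrt\gamma\,(1+1/m)^m\sqrt n<3\sqrt{n\gamma}. \tag{4.2}$$

For a lower bound, put $H_k=I-K_k^{-1}A=K_k^{-1}(K_k-A)\ge0$. Its eigenvalues lie in $[-1,1)$, so

$$v=\frac2{1+t}\sum_{j\ge0}\Big(\frac t{1+t}\Big)^jH_k^j\,u. \tag{4.3}$$

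In particular, all $u_k$ are positive, as the tests require.

Suppose that $\mu=\mu(S)>(1+\delta)t$. Take $z$ from Theorem 2.2(a) for the *final* decomposition $K_S$, scaled so that $\|z\|_\infty=1$. Since $Az\ge0$, (F1) gives, for every $k$,

$$H_kz=z-K_k^{-1}Az\ge z-K_S^{-1}Az=(1-1/\mu)z.$$

By (4.3), $u_{k-1}\ge cz$ with $c>0$ then implies $u_k\ge\frac{2\mu}{\mu+t}cz$. As $u_0\ge z$, we obtain

$$\|u_m\|_\infty\ge\Big(\frac{2\mu}{\mu+t}\Big)^m\ge(1+\delta/3)^m\ge\exp(m\delta/4)>3\sqrt{n\gamma}.$$

This contradicts (4.2).

Finally, let $C=K_k+tA$. Then $K_k\preceq C\preceq(1+2t)K_k$ and $tA\preceq C$. Also $\|v\|_C^2\le4u^TK_ku\le4t\|u\|_A^2$. After $j$ steps from zero, the standard conjugate-gradient bound gives

$$\|\tilde v-v\|_A\le4\exp\big(-2j/\sqrt{1+2t}\big)\|u\|_A.$$

This yields the stated number of iterations. □

With $\omega_0=n$, $\omega_1=1$ and $\omega_2=0$, the cost $W(S)=n+|S|$ is the size of the factor. Taking $t=(1+\delta)x\mu_0$ gives the following result on storage.

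**Corollary 4.2.** *Let $\mu_0\ge1$, $x>1$ and $0<\delta\le1$. In $O(\delta^{-2}\log n\log(n\gamma))$ passes, Algorithm I finds a pattern with*

$$\mu(S)\le(1+\delta)^2x\,\mu_0,\qquad n+|S|\le\frac x{x-1}\,\min\{n+|S^*|:\mu(S^*)\le\mu_0\}.$$

Thus either the size or $\mu$ can be brought arbitrarily close to its target, at the expense of a constant factor in the other.

The main theorem requires no target at all.

**Theorem 4.3.** *Let a symmetric M-matrix $A$ with unit diagonal, a bound $\gamma\ge\|A^{-1}\|_2$ and a number $\ell\ge1$ be given. Let $T_{\min}$ be the minimum of* (1.2) *over all patterns, in the given ordering. A pattern $S$ with*

$$T(S)\le104\,T_{\min}$$

*can be found deterministically in $O(T_{\min}\log^3(n\gamma))$ operations.*

*Proof.* Set up one run of Algorithm I for each of $t=4,8,16,\dots$, up to the first power of two that is at least $4\gamma$. Use $\delta=1$ and

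$$\omega_1=\ell\sqrt t,\qquad\omega_0=\omega_1N,\qquad\omega_2=1.$$

Always make the next pass in a run whose $\Lambda$ is smallest. If that pass completes a test, also perform steps 2 and 3. Stop as soon as one run ends, and return its pattern.

Let $S^*$ minimize $T$. Since $1\le\mu(S^*)\le\gamma$, one run has $4\mu(S^*)\le t<8\mu(S^*)$. In that run $\vartheta\le\frac12$, and $W(S^*)\le\sqrt8\,T_{\min}$ by (2.3). By Theorem 4.1, its $\Lambda$ never exceeds $16\sqrt8\,T_{\min}$.

A pass multiplies $\Lambda$ by at most $1+1/m\le8/7$. Hence every run that has made a pass has $\Lambda\le52\,T_{\min}$. The run that ends has $\kappa(S)\le2\mu(S)\le4t$, so

$$T(S)\le2W(S)\le104\,T_{\min}.$$

In each run, the passes take $O(mT_{\min})$ operations by Theorem 3.1(a). The solutions of (4.1) take $O(m\log(n\gamma)T_{\min})$ operations, because $\sqrt t\,(N+|S|)\le\Lambda$. Both $m$ and the number of runs are $O(\log(n\gamma))$. □

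## 5. Patterns with Outlying Eigenvalues

Suppose that at most $p$ of the numbers $\mu_i(K_S)$ exceed $t\ge1$. Multiply the Chebyshev polynomial for $[1/t,2]$ by the factors $1-\mu_i\lambda$ that belong to these outliers. Each factor is at most $2\gamma$ in modulus on $[0,2]$. It follows that conjugate gradients reduce the error by a factor $\epsilon<1$ in

$$O\big(\sqrt t\,(p\log(2\gamma)+\log(2/\epsilon))\big) \tag{5.1}$$

iterations; compare [2]. A pattern may thus be good although $\kappa(S)$ is large. We now compete with such patterns as well.

The test vector will describe the size of all slow components together. It is computed by random sampling, as in matrix multiplicative-weight methods [1].

Let $p\ge1$ be an integer and let $1\le t\le\gamma$. (For larger $t$ the empty pattern has no outliers.) Put

$$\theta=600t,\qquad q=\lceil\log_2n\rceil,\qquad\Gamma=2+\log\gamma,\qquad\eta=\frac1{64q},$$

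$$m=\lceil256q\Gamma\log(256q\Gamma n)\rceil+2,\qquad J=\lceil25\log(2mn(n+1))\rceil,$$

and let $\psi(\lambda)=1/(1+(\theta\lambda)^q)$. We first replace $\psi$ by a polynomial.

**Lemma 5.1.** *There is a polynomial $f$ of degree $O(q\sqrt\theta\log(n\theta))$ with $\psi\le f\le\psi+(n\theta)^{-1/2}$ on $[0,2]$.*

*Proof.* Put $s=1/(4q\sqrt\theta)$. Consider the ellipse of points $\lambda=1-\cos\zeta=2\xi^2$, where $\xi=\sin(\zeta/2)$ and $|\operatorname{Im}\zeta|\le s$.

If $|\theta\lambda|\le\frac12$, then $|\psi(\lambda)|\le2$. Otherwise $|\xi|>1/(2\sqrt\theta)$, while $|\operatorname{Im}\xi|\le s$. The angle between $\xi$ and the real axis is then at most $\pi/(4q)$. So $\operatorname{Re}\lambda^q\ge0$ and $|\psi(\lambda)|\le1$.

For a function that is analytic and bounded by 2 in this ellipse, Chebyshev interpolation of degree $k$ has error at most $8\exp(-sk)/(\exp(s)-1)$ on $[0,2]$ [18, Theorem 8.2]. Make this error at most $\frac12(n\theta)^{-1/2}$, and add that constant to the interpolant. □

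The coefficients of $f$ are obtained by a fast cosine transform.

**Algorithm II.** Use a cost (3.1) and $\delta=1$, and start with $G=I$. For $k=1,\dots,m$:

1. Draw $J$ independent vectors $y=f(G^{-1}A)\xi$, where $\xi$ is Gaussian with mean zero and covariance $G^{-1}$.
2. Define $u>0$ by letting $u_i^2$ be twice the sample mean of $y_i^2$. Let $\sigma$ be twice the sample mean of $y^TAy$.
3. Make a test with data $(u,\,24p+12t\sigma)$, obtaining $K_k$.
4. Replace $G^{-1}$ by $(1-\eta)G^{-1}+\eta K_k^{-1}$.

The output is the final pattern $S$.

The matrix $G^{-1}$ is stored as a convex combination $\sum_j\alpha_jK_j^{-1}$ with $K_j=L_jL_j^T$. It is applied by triangular solves, and $\xi=\sum_j\sqrt{\alpha_j}L_j^{-T}\xi_j$ with independent standard Gaussian vectors $\xi_j$.

**Theorem 5.2.** *With probability at least $1-1/n$, the output of Algorithm II has both of the following properties.*

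(a) *Fewer than $400p$ eigenvalues of $K_S^{-1}A$ are less than $1/(1800t)$.*

(b) *For every $S^*$ such that at most $p$ eigenvalues of $K_{S^*}^{-1}A$ are less than $1/t$, we have $W(S)\le\Lambda\le16W(S^*)$. If $\omega_2=0$, the factor $16$ can be replaced by $2$.*

*Apart from the passes, the algorithm takes $O(\sqrt t\,(N+|S|)\log^{c}(n\gamma))$ operations, with an absolute constant $c$.*

In particular, take $\omega_2=1$, $\omega_1\ge\sqrt t$ and $\omega_0=\omega_1N$. By Theorem 3.1(a), the whole computation then costs $W(S^*)$ times a fixed power of $\log(n\gamma)$, up to a constant and with the same probability.

*Proof.* The operation count follows from the values of $m$, $J$ and $\deg f$. The rest of the proof has four parts.

*Sampling.* Let $G$ be the matrix at the start of round $k$. A positive semidefinite $Z$ satisfies $Z\preceq K_j$ exactly when $Z^{1/2}K_j^{-1}Z^{1/2}\preceq I$. Averaging shows that

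$$Z\preceq K_j\ \text{ for all }j<k\qquad\text{implies}\qquad Z\preceq G. \tag{5.2}$$

By (F1) and Theorem 2.2(c), it follows that $K_k\preceq3G$, and $K_S\preceq3G$ for the final $S$.

Let $Gx_i=\mu_iAx_i$, with $A$-orthonormal vectors $x_i$. Averaging the bounds $A^{-1}/\gamma\preceq K_j^{-1}\preceq2A^{-1}$ gives $\frac12\le\mu_i\le\gamma$. The covariance of $y$ is

$$Y=\sum_i\frac{f(1/\mu_i)^2}{\mu_i}\,x_ix_i^T\preceq2G^{-1}.$$

We use the following bound [12, Lemma 1]. For independent standard Gaussians $\zeta_i$ and a vector $a\ge0$,

$$\Pr\Big(\Big|\sum a_i(\zeta_i^2-1)\Big|>2\|a\|_2\sqrt x+2\|a\|_\infty x\Big)\le2\exp(-x).$$

Take $x=J/25$. The mean of $J$ samples of a nonnegative quadratic form in $y$ then lies between $\frac12$ and $\frac32$ times its expectation, except with probability at most $2\exp(-J/25)$. Apply this in each round, conditionally on the earlier rounds. With probability at least $1-1/n$, all rounds satisfy

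$$Y_{ii}\le u_i^2\le3Y_{ii}\quad(1\le i\le n),\qquad\operatorname{tr}(YA)\le\sigma\le3\operatorname{tr}(YA). \tag{5.3}$$

We assume this from now on.

*The cost.* Let $S^*$ be as in (b). For a pass in round $k$, let $V$ be the diagonal matrix that Theorem 2.2(b) assigns to $A+R^\circ$. By (F2) and (5.2), $V\preceq K_{S^*}$ and $V\preceq G$.

The first inequality shows that $Y^{1/2}(V-tA)Y^{1/2}$ has at most $p$ positive eigenvalues. The second shows that none of them exceeds 2. Since $V$ is diagonal,

$$u^TR^\circ u\le u^TVu\le3\operatorname{tr}(YV)\le6p+3t\operatorname{tr}(YA)\le\beta/4.$$

Theorem 3.1 with $\vartheta=\frac12$ gives (b).

*Progress in one round.* Put $w(\mu)=\psi(1/\mu)^2$. This function is increasing, and

$$w(\theta)=\tfrac14,\qquad w(\mu)\le\min\{1,(\mu/\theta)^{2q}\},\qquad0\le\frac{d\log w}{d\log\mu}\le2q. \tag{5.4}$$

For positive definite $G$ define

$$\nu(G)=\sum_iw(\mu_i(G)),\qquad F(G)=\sum_i\varphi(\mu_i(G)),\qquad\varphi(\mu)=\int_0^\mu\frac{w(x)}x\,dx.$$

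We claim that a round which starts with $\nu=\nu(G)\ge100p$ lowers $F$ by at least $\nu/(256q)$.

The gradient of $F$ at $G$ is $X=\sum_i(w(\mu_i)/\mu_i)x_ix_i^T$. It satisfies $X\preceq Y$ and $\operatorname{tr}(XG)=\nu$. For $\mu<\theta/2$, (5.4) gives $w(\mu)/\mu\le2/(n\theta)$. Hence $\operatorname{tr}(XA)\le2(\nu+1)/\theta$, and by Lemma 5.1,

$$\operatorname{tr}(YA)\le2\operatorname{tr}(XA)+\frac2{n\theta}\sum_i\frac1{\mu_i}\le\frac{4\nu+8}\theta.$$

Now $Y_{ij}\le u_iu_j$ and $K_k-A\ge0$. So (3.2) and (5.3) give

$$\operatorname{tr}(XK_k)\le\operatorname{tr}(YK_k)\le\operatorname{tr}(YA)+\beta\le24p+37t\operatorname{tr}(YA)\le24p+\frac\nu4+\frac12\le\frac\nu2.$$

Put $\Delta=K_k-G$ and $G_s=G+s\Delta$ for $0\le s\le\eta$. We have just shown that $dF(G_s)/ds\le-\nu/2$ at $s=0$. From $-G\preceq\Delta\preceq2G$ and (5.4) we obtain

$$-2G_s\preceq\Delta\preceq2G_s,\qquad\nu(G_s)\le(1+2\eta)^{2q}\nu\le2\nu.$$

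To bound the second derivative, let $\mu_i$ and $x_i$ now belong to $G_s$, and put $w_i=w(\mu_i)$. The symmetric matrix with entries $Q_{ij}=x_i^T\Delta x_j/\sqrt{\mu_i\mu_j}$ has norm at most 2. The divided-difference formula for the derivative of a matrix function [4, Theorem V.3.3], applied to $\varphi'$, gives

$$\frac{d^2}{ds^2}F(G_s)=\sum_{i,j}\frac{\varphi'(\mu_i)-\varphi'(\mu_j)}{\mu_i-\mu_j}\,\mu_i\mu_j\,Q_{ij}^2,$$

with limits taken when $\mu_i=\mu_j$. For $\mu_i>\mu_j$, the coefficient of $Q_{ij}^2$ is at most

$$\frac{\mu_j(w_i-w_j)}{\mu_i-\mu_j}\le2qw_i\,\frac{\mu_j\log(\mu_i/\mu_j)}{\mu_i-\mu_j}\le2qw_i.$$

The second derivative is therefore at most

$$2q\sum_{i,j}(w_i+w_j)Q_{ij}^2\le16q\,\nu(G_s)\le32q\nu.$$

Taylor's formula yields

$$F(G_\eta)\le F(G)-\frac{\eta\nu}2+16q\eta^2\nu=F(G)-\frac\nu{256q}.$$

The new $G$ of step 4 is a weighted harmonic mean of $G$ and $K_k$. By the convexity of matrix inversion it is $\preceq G_\eta$. Since $F$ is monotone, the claim follows.

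*The number of rounds.* For $\mu\le\theta$ we have $\varphi(\mu)\le(\mu/\theta)^{2q}/(2q)\le2w(\mu)$. As $w$ is increasing, $\varphi(\mu)\le\Gamma w(\mu)$ for all $\mu\le\gamma$. Hence $0\le F\le\Gamma\nu\le\Gamma n$ at the start of every round.

Suppose that $\nu\ge100p$ in all $m$ rounds. Each round would multiply $F$ by at most $1-1/(256q\Gamma)$, so that $F<1/(256q)$ after $m-1$ rounds. The last round would then make $F$ negative.

So some round has $\nu(G)<100p$. By (5.4), fewer than $400p$ of the $\mu_i(G)$ are at least $\theta$. Since $K_S\preceq3G$, this proves (a). □

## 6. Comparison with Other Rules

We compare with two rules, each allowed its best parameter.

*Level of fill.* Level 0 keeps the places of $A$. Every higher level keeps at least the fill produced by two entries of $A$.

*Drop tolerance.* A place is kept if the modulus $s_{ij}/\sqrt{d_j}$ of the prospective entry of $L$ is at least a fixed tolerance.

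**Example.** Let $k\ge8$. Let $A$ be block diagonal with one block $A_1$ and $k$ copies of a block $A_2$, all with unit diagonal.

- $A_1$ has order $k+1$. Its only entries below the diagonal are in the first column, and they equal $-1/(2\sqrt k)$.
- $A_2$ has order 4. Below the diagonal it has $-y$ at $(2,1)$ and $(3,1)$, and $-x$ at $(4,2)$ and $(4,3)$. Here $y=1/k$, $\rho=1-k^{-6}$, and $x>0$ is defined by $2(x^2+y^2)=\rho^2$.

The eigenvalues of $A_1$ lie in $[\frac12,\frac32]$. The smallest eigenvalue of $A_2$ is $k^{-6}$, with unit eigenvector $z=(y/\rho,\frac12,\frac12,x/\rho)^T$. So $A$ is a symmetric M-matrix, $n=5k+1$, and we may take $\gamma=k^6$.

Keeping all places of the small blocks and none of $A_1$ gives $|S|=6k$ and $\kappa(S)\le3$. Thus $T_{\min}=O(\ell n)$.

Both rules treat all copies of $A_2$ alike, and there are two cases.

Suppose first that one of $(2,1)$, $(3,1)$, $(3,2)$ is rejected. Then $r_{21}=y$, or $r_{31}=y$, or $r_{32}=y^2$. In each case $z^TRz\ge y^2/2$. So $k$ of the $\mu_i(K_S)$ are at least $k^4/2$, and $T(S)\ge k^3$.

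Otherwise the level is at least 1, or the tolerance is at most $y^2/\sqrt{1-y^2}\le1/(4k)$. The first column of $A_1$ is then kept. All later $s_{ij}$ of that block are at least $1/(4k)$, and $d_j\le1$, so the block fills completely. Hence $|S|\ge k^2/2$ and $T(S)\ge k^3/3$.

For fixed $\ell$, both rules therefore miss $T_{\min}$ by a factor at least of order $n^2$. They also fail the guarantee of Theorem 5.2, since they leave either a fixed fraction of the eigenvalues very small or a factor of quadratic size.

## 7. Conclusions

For a symmetric M-matrix in a given ordering, the choice of pattern left open in [13] can be made automatically and, up to constant factors, optimally. The deterministic algorithm uses only incomplete decompositions and preconditioned conjugate gradients. It costs a polylogarithmic multiple of the estimated work of ICCG with the best pattern. Any proof that a cheap and effective pattern exists in a given ordering thus yields an algorithm for finding a comparable one.

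The optimality refers to the estimates (1.2) and (5.1), not to the exact iteration count for a particular right-hand side. The constants have not been optimized, and no numerical experiments are reported. The choice of the ordering, and the corresponding problems for modified decompositions and for nonsymmetric matrices, are not settled here.
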